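\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\interior}{Int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the convergence rates of a data-driven
estimator of density level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density level set can be estimated by the $r$-convex hull of the observations
at which a kernel estimator is large. Rodr\'iguez-Casal and Saavedra-Nieves
showed how to choose $r$ from the sample, and obtained almost sure rates in
Hausdorff distance and in measure. Their proof rests on Walther's theory of
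granulometric smoothing. Here the same rates, and the consistency of the
selected radius, are derived from Taylor's formula, Bernstein's inequality, a
symmetry argument and compactness. For nonnegative kernels the original
hypotheses suffice. For kernels that change sign, an example shows that the
original statement needs one more condition. That condition is already used in
the original proof, and it holds for every uniformly continuous density.

\medskip\noindent
\emph{Keywords:} density level set, $r$-convex hull, hybrid methodology,
convergence rates.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with density $f$ on $\R^d$. The
aim of level set estimation is to recover $G(t)=\{f\geq t\}$, for a given $t>0$,
from $\X_n=\{X_1,\dots,X_n\}$. The problem arises in cluster analysis (Hartigan,
1975) and in the detection of abnormal observations (Devroye and Wise, 1980).

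Estimators are usually sorted into three families. \emph{Plug-in} methods
threshold a density estimator, typically
\[
f_n(x)=\frac{1}{nh^d}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),
\]
with kernel $K$ and bandwidth $h=h_n$. \emph{Excess mass} methods optimize an
empirical criterion over a class of shapes, see Polonik (1995). \emph{Hybrid}
methods use $f_n$ to label the observations and then apply a geometric operation
to them, as in the granulometric smoothing of Walther (1997).

The hybrid method of Rodr\'iguez-Casal and Saavedra-Nieves (2014a), cited below
as RS, uses the $r$-convex hull. With $B_r(c)$ the open ball of centre $c$ and
radius $r$, this hull is
\[
C_r(A)=\R^d\setminus\bigcup\{B_r(c):B_r(c)\cap A=\emptyset\}.
\]
It contains $A$ and increases with $A$. It also increases with $r$, because an
open ball is a union of open balls of any smaller radius. The set $A$ is called
$r$-convex when $C_r(A)=A$. Errors are measured by
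\[
d_H(A,A')=\max\Big\{\sup_{x\in A}\dist(x,A'),\ \sup_{x\in A'}\dist(x,A)\Big\},
\qquad d_\mu(A,A')=\mu(A\triangle A'),
\]
where $\mu$ is Lebesgue measure.

The main result of RS, their Theorem 3.3, bounds both errors when $r$ is selected
from the data. Besides nine lemmas of its own, the proof uses geometric results
from Rodr\'iguez-Casal and Saavedra-Nieves (2014b) and four tools from Walther
(1997): the rolling ball theorem for level sets, a comparison of nearby level
sets with erosions and dilations, a covering inequality that is uniform over a
class of smooth sets, and sup-norm bounds for $f_n$ based on Stute (1984).
Rodr\'iguez-Casal and Saavedra-Nieves (2019), again building on Walther's
results, made the rates uniform in $t$; see also their 2022 paper. The present
note concerns the theorem of RS, in which $t$ is fixed.

We keep the plan of RS, which is to trap the estimator between two level sets,
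but use none of these tools. Three observations replace them.
\begin{enumerate}
\item The method evaluates $f_n$ only at the $n$ observations, so a union bound
can take the place of empirical process theory.
\item A limit of balls that avoid the observations labelled as inside is a ball
that avoids $G(t)$. This gives the consistency of the radius.
\item Around each point there is a disc of radius about $\sqrt\epsilon$ and
thickness about $\epsilon$ on which a truncation of $f$ varies by $O(\epsilon)$.
Any half-space through its centre keeps half of the disc. This gives the
exponent $2/(d+1)$ with no study of the boundary.
\end{enumerate}

These devices have precedents. Combining a net with sets of volume
$\epsilon^{(d+1)/2}$ is the approach of D\"umbgen and Walther (1996) and Walther
(1997), where the volume comes from an inner rolling ball; see also
Rodr\'iguez-Casal (2007). Halving a centrally symmetric set is familiar from
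Macbeath regions, see B\'ar\'any and Larman (1988). Limits of empty balls were
used by Cuevas et al.\ (2012) to show that $r$-convexity implies outer rolling.
The converse for smooth sets, reproved in Lemma \ref{tangent} in the form needed
here, is due to Walther (1997, 1999) and Rodr\'iguez-Casal and Saavedra-Nieves
(2014b).

Section \ref{selection} recalls the estimator and the hypotheses, and Section
\ref{main} states the results. The example in Section \ref{example} shows why
kernels that change sign need care. All proofs are in Section \ref{proofs}.
Bernstein's inequality, the only result they quote, is stated in Section
\ref{appendix}.

\section{Selection of the optimal parameter}\label{selection}

The definitions in this section are those of RS. Throughout, $G(t)$ is nonconvex,
as in their theorem, and $p\geq1$ is an integer. The density is subject to the
following local assumption.

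\begin{description}
\item[A.] There are $l<t<u<\sup f$ and $\zeta>0$ such that $G(u+\zeta)$ is bounded
and
\[
V=\overline{G(l-\zeta)}\setminus\interior G(u+\zeta)
\]
lies in a bounded open set $U$. On $U$, the density is of class $\mathcal C^p$,
its gradient is Lipschitz, and $\|\nabla f\|\geq m>0$.
\end{description}

In particular, $V$ is compact and $G(l-\zeta)$ is bounded, which forces $l>0$.

\begin{definition}
The optimal parameter is $r_0(t)=\sup\{\gamma>0:C_\gamma(G(t))=G(t)\}$.
\end{definition}

\subsection{The estimator of the optimal parameter}

Write $a_n=(\log n/n)^{p/(d+2p)}$. The observations are labelled with a margin
$D_n$.

\begin{description}
\item[D.] $D_n=Ma_n$, where the constant $M$ is sufficiently large.
\item[K.] The kernel is bounded and measurable, has bounded support, and is of
order at least $p$: its integral is one and its moments of degrees
$1,\dots,p-1$ vanish. The bandwidth satisfies $h\asymp(\log n/n)^{1/(d+2p)}$.
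\end{description}

RS also require $K$ to be continuous and of finite variation. Neither property
is needed here.

\begin{definition}
Let
\[
\X_n^+=\{X\in\X_n:f_n(X)\geq t+D_n\},\qquad
\X_n^-=\{X\in\X_n:f_n(X)<t-D_n\}.
\]
The estimator of $r_0(t)$ is
$\hat r_0(t)=\sup\{\gamma>0:C_\gamma(\X_n^+)\cap\X_n^-=\emptyset\}$.
\end{definition}

Assumption (A) allows $f$ to jump outside $U$, and a kernel that changes sign can
overshoot near a jump. The next condition prevents this from spoiling the labels.
It is void when $K\geq0$.

\begin{description}
\item[S.] If $K$ takes negative values, there is a compact set $W\subset U$ such
that, almost surely for all large $n$, every $X\in\X_n\setminus W$ satisfies
\begin{equation}\label{far}
f_n(X)\geq u\ \text{ if }X\in G(t),\qquad f_n(X)\leq l\ \text{ if }X\notin G(t).
\end{equation}
\end{description}

This is a weak form of Proposition 6.2 of RS, on which their proof depends. That
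proposition is stated there as a consequence of (A) and (K). Section
\ref{example} shows that it is not one, and that their Theorem 3.3 is false if
(S) is simply omitted.

\begin{proposition}\label{labels}
Assume (A) and (K). If $f$ is uniformly continuous, then (S) holds. Under (S) and
(D), almost surely for all large $n$,
\begin{equation}\label{incl}
\X_n\cap G(t+2D_n)\subset\X_n^+\subset G(t),\qquad
\X_n\setminus G(t-2D_n)\subset\X_n^-\subset G(t)^c.
\end{equation}
\end{proposition}

\section{Main results}\label{main}

The first result is Theorem 3.1 of RS.

\begin{theorem}\label{radius}
Under (A), (D), (K) and (S), we have $0<r_0(t)<\infty$, and
$\hat r_0(t)\to r_0(t)$ almost surely.
\end{theorem}

It will keep the estimator inside $G(t)$. In the other direction, a hull of any
fixed radius covers a slightly higher level set. Put
\[
\Delta_n=\max\left\{\Big(\frac{\log n}{n}\Big)^{p/(d+2p)},
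\Big(\frac{\log n}{n}\Big)^{2/(d+1)}\right\}.
\]

\begin{proposition}\label{inner}
Assume (A), (D), (K) and (S), and fix $\rho>0$. There are positive numbers
$\delta_n=O(\Delta_n)$ such that, almost surely for all large $n$,
$G(t+\delta_n)\subset C_\rho(\X_n^+)$.
\end{proposition}

Together they give the main theorem, Theorem 3.3 of RS.

\begin{theorem}\label{rates}
Assume (A), (D), (K) and (S). Fix $\nu\in(0,1)$ and let
$r_n(t)=\nu\hat r_0(t)$. Then, almost surely,
\[
d_H\big(C_{r_n(t)}(\X_n^+),G(t)\big)=O(\Delta_n)
\quad\text{and}\quad
d_\mu\big(C_{r_n(t)}(\X_n^+),G(t)\big)=O(\Delta_n).
\]
\end{theorem}

\begin{remark}
The kernel estimator enters the proofs of these three results only through
\eqref{incl}. They therefore hold for any labelling of the sample with that
property.
\end{remark}

\section{An example}\label{example}

Let $d=1$, $p=4$, and
\[
K(z)=\tfrac{15}{32}(1-z^2)(3-7z^2)\mathbf 1_{[-1,1]}(z),\qquad
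f(x)=\tfrac15\mathbf 1_{[0,1]}(x)+\tfrac25(1-|x-3|)_++\tfrac25(1-|x-6|)_+.
\]
This kernel is continuous, of finite variation and of order four. Take
$t=0.205$, $\zeta=0.001$, $l=t-\zeta$, $u=t+\zeta$ and $U=\{0.2<f<0.3\}$. The set
$U$ consists of four intervals with disjoint closures, on each of which $f$ is
affine with slope $\pm2/5$. So (A) holds, and $G(t)$ is a union of two disjoint
compact intervals in $[2.5,6.5]$. All the hypotheses listed in RS are met.

For $h\leq1/2$ and $x\in I_n=[0.7h,0.8h]$, since $K\leq0$ on $[0.7,1]$,
\[
\mathbb Ef_n(x)=\frac15\int_{-1}^{x/h}K\geq\frac15\int_{-1}^{0.8}K>0.208.
\]
The probability that $I_n$ contains no observation is at most $e^{-nh/50}$, which
is summable. By the bound \eqref{dev} below, which uses only (K), the set $\X_n^+$
then meets $I_n$ almost surely for all large $n$, whatever the value of $M$. Every
hull of $\X_n^+$ is thus at Hausdorff distance more than $2$ from $G(t)$.

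\section{Proofs}\label{proofs}

We abbreviate $G(t)$, $r_0(t)$, $\hat r_0(t)$ and $r_n(t)$ to $G$, $r_0$,
$\hat r_0$ and $r_n$.

A truncation makes the smoothness in (A) global. Let $\phi:\R\to\R$ be smooth and
nondecreasing, equal to the identity on $[l,u]$, and constant on each of
$(-\infty,l-\zeta]$ and $[u+\zeta,\infty)$. The function $g=\phi\circ f$ has a
locally Lipschitz gradient on $U$, and it is locally constant outside the compact
set $V\subset U$. So $\nabla g$ is bounded and Lipschitz on $\R^d$, and there is
$L>0$ such that
\begin{equation}\label{taylor}
\|\nabla g(y)\|\leq L,\qquad
|g(y+e)-g(y)-\langle\nabla g(y),e\rangle|\leq L\|e\|^2\qquad(y,e\in\R^d).
\end{equation}
For $l<s<u$, the set $G(s)$ equals $\{g\geq s\}$ and is compact and nonempty. On
$\{l<g<u\}$ we have $g=f$ and $\|\nabla g\|\geq m$. In particular, each point of
$\{g=t\}$ is a limit both of points with $g>t$ and of points with $l<g<t$, and
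$\partial G=\{g=t\}$.

\bigskip\noindent
\emph{Proof of Proposition \ref{labels}.}
\begin{enumerate}
\item \emph{Deviations at the observations.} Let $\kappa=\sup|K|$ and
\[
\bar f_n(x)=\int K(z)f(x-hz)\,dz,\qquad b_n(x)=1+\int|K(z)|f(x-hz)\,dz.
\]
Given $X_i=x$, the variables $h^{-d}K((x-X_j)/h)$, $j\neq i$, are independent.
They have mean $\bar f_n(x)$, absolute value at most $\kappa h^{-d}$, and variance
at most $\kappa h^{-d}b_n(x)$. Let $N$ be a constant. Once $Na_n\leq1$,
Bernstein's inequality shows that their centred sum exceeds $nNa_nb_n(x)$ in
absolute value with probability at most
\[
2\exp\{-N^2nh^da_n^2/(4\kappa)\}.
\]
Since $nh^da_n^2\asymp\log n$, this is at most $2n^{-3}$ for a suitable $N$. The
term $j=i$ contributes at most $2\kappa/(nh^d)=o(a_n)$ to
$|f_n(X_i)-\bar f_n(X_i)|$. By a union bound and the Borel--Cantelli lemma, almost
surely for all large $n$,
\begin{equation}\label{dev}
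|f_n(X)-\bar f_n(X)|\leq(N+1)a_nb_n(X)\quad\text{for all }X\in\X_n.
\end{equation}

\item \emph{Two cases in which \eqref{far} is automatic.} Take
$W=\{x:\dist(x,V)\leq\sigma\}$, with $\sigma>0$ so small that $W\subset U$. For
$x\notin W$, the ball $B_\sigma(x)$ misses $V$. Being connected, it lies in one of
the two disjoint open sets that make up $V^c$. Thus $f\geq u+\zeta$ on this ball if
$x\in G$, and $f\leq l-\zeta$ on it otherwise.

If $K\geq0$, then $\bar f_n(x)$ obeys the same bounds as soon as
$h\operatorname{supp}K\subset B_\sigma(0)$, and $b_n=1+\bar f_n$. If $f$ is
uniformly continuous, and hence bounded, then $\bar f_n\to f$ uniformly and $b_n$
is uniformly bounded. In both cases \eqref{dev} implies \eqref{far}.

\item \emph{The inclusions.} Let $W$ be given by Step 2 if $K\geq0$, and by (S)
otherwise. Observations outside $W$ comply with \eqref{incl} by \eqref{far}, since
$D_n\to0$. Uniformly on $W$, we have $b_n=O(1)$, and Taylor's formula with the
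vanishing moments of $K$ gives $\bar f_n-f=O(h^p)=O(a_n)$. So, for $M$ large
enough, \eqref{dev} gives $|f_n(X)-f(X)|\leq D_n$ on $\X_n\cap W$. These
observations comply with \eqref{incl} as well.\hfill$\Box$
\end{enumerate}

\medskip\noindent
\emph{Proof of Theorem \ref{radius}.}

For $y\in\partial G$, let $\eta(y)=-\nabla g(y)/\|\nabla g(y)\|$. The tangent balls
\[
T_\gamma(y)=B_\gamma(y+\gamma\eta(y))
=\{y+e:\|e\|^2<2\gamma\langle e,\eta(y)\rangle\}
\]
increase with $\gamma$ to an open half-space. Define
\[
R=\sup\{\gamma>0:T_\gamma(y)\cap G=\emptyset\text{ for all }y\in\partial G\}.
\]

\begin{lemma}\label{tangent}
(a) If $B_\gamma(c)$ misses $G$ and has a point $y\in G$ on its boundary, then
$B_\gamma(c)=T_\gamma(y)$. (b) $0<R<\infty$ and $R\leq r_0$.
\end{lemma}

\begin{proof}
(a) The point $y$ lies in $\partial G$ and maximizes $g$ over the closed ball. So
the nonzero vector $\nabla g(y)$ is a positive multiple of $y-c$.

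(b) For $y+e\in T_\gamma(y)$, \eqref{taylor} gives
$g(y+e)<t+(2\gamma L-m)\langle e,\eta(y)\rangle$. Hence $R\geq m/(2L)$. Now let
$x\notin G$, let $y$ be a nearest point of $G$, and put $s=\|x-y\|$. By (a),
$B_s(x)=T_s(y)$. For $\gamma<R$, the ball $T_{\max\{s,\gamma\}}(y)$ contains $x$
and misses $G$, so $x\notin C_\gamma(G)$. This proves $R\leq r_0$. If $R$ were
infinite, every $x\notin G$ would lie in an open half-space missing $G$, and $G$
would be convex.
\end{proof}

Fix an outcome for which \eqref{incl} holds for all large $n$ and the sequence
$X_1,X_2,\dots$ is dense in the open set $\{g>l\}$. Almost every outcome
qualifies, since $f>0$ on that set. By \eqref{incl}, each fixed $X_i$ belongs to
$\X_n^+$ for all large $n$ if $g(X_i)>t$, and to $\X_n^-$ for all large $n$ if
$g(X_i)<t$.

If $C_\gamma(G)=G$ and \eqref{incl} holds, then $C_\gamma(\X_n^+)$ is contained in
$G$ and so misses $\X_n^-$. Therefore $\hat r_0\geq r_0$ for all large $n$.

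Conversely, let $0<\gamma<\limsup\hat r_0$, and consider the closed set
$E=\{c:\dist(c,G)\geq\gamma\}$. Fix $X_i\notin G$. For infinitely many $n$ we have
$X_i\in\X_n^-$ and $\gamma<\hat r_0$, so that $X_i$ lies in a ball $B_\gamma(c_n)$
missing $\X_n^+$. Let $c$ be a limit point of these centres. Then
$\|c-X_i\|\leq\gamma$, while $\|c-X_j\|\geq\gamma$ whenever $g(X_j)>t$. The latter
points are dense in $G$, so $c\in E$. Hence
\[
\dist(X_i,E)\leq\gamma\quad\text{for every }X_i\notin G.
\]
Each $y\in\partial G$ is a limit of such $X_i$. So there is $c\in E$ with
$\|c-y\|\leq\gamma$, and equality holds because $y\in G$. By Lemma
\ref{tangent}(a), $T_\gamma(y)=B_\gamma(c)$, which misses $G$. Thus $\gamma\leq R$.
Altogether,
\[
r_0\leq\liminf\hat r_0\leq\limsup\hat r_0\leq R\leq r_0,
\]
and $0<R<\infty$.\hfill$\Box$

\bigskip\noindent
\emph{Proof of Proposition \ref{inner}.}

Put $\epsilon=(\Lambda\log n/n)^{2/(d+1)}$, with $\Lambda$ chosen in Step 2, and
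\[
s=t+2D_n+2L\epsilon,\qquad\alpha=2+1/\rho,\qquad
\delta_n=2D_n+(\alpha+3)L\epsilon.
\]
Take $n$ so large that $t+\delta_n<u$, $\epsilon\leq1/2$ and $\alpha\epsilon<\rho$.
\begin{enumerate}
\item \emph{Half of a thin disc.} For $z\in\R^d$, choose a point $y$ of $G(s)$
nearest to $z$ and let
\[
Q_z=\big\{y+e:\ \|e\|^2\leq\epsilon,\ \
|\langle\nabla g(y),e\rangle|\leq L\epsilon,\ \ \langle y-z,e\rangle\leq0\big\}.
\]
By \eqref{taylor}, and by expanding $\|y-z+e\|^2$, every $q\in Q_z$ satisfies
\begin{equation}\label{disc}
q\in G(t+2D_n),\qquad\|q-z\|^2\leq\dist(z,G(s))^2+\epsilon.
\end{equation}
The first two constraints on $e$ define a set that is invariant under
$e\mapsto-e$ and contains a cylinder of radius $\sqrt\epsilon/2$ and height
$2\epsilon$. The third constraint holds for at least one of $e$ and $-e$, so it
keeps at least half of the volume. Hence $\mu(Q_z)\geq\beta\epsilon^{(d+1)/2}$,
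where $\beta>0$ depends only on $d$.

\item \emph{A union bound.} Let $Z_n$ be a deterministic grid of
$O(\epsilon^{-d})=O(n^2)$ points such that every $c$ with $\dist(c,G)\leq\rho$ is
within $\epsilon$ of $Z_n$. Since $f\geq t$ on $Q_z$,
\[
\mathbb P(Q_z\cap\X_n=\emptyset\text{ for some }z\in Z_n)
\leq|Z_n|\exp\{-nt\beta\epsilon^{(d+1)/2}\}=O(n^{2-t\beta\Lambda}).
\]
This is summable for $\Lambda=4/(t\beta)$. By \eqref{incl} and \eqref{disc}, almost
surely for all large $n$,
\begin{equation}\label{distances}
\dist(z,\X_n^+)^2\leq\dist(z,G(s))^2+\epsilon\quad\text{for all }z\in Z_n.
\end{equation}

\item \emph{Empty balls.} Let $x\in G\setminus C_\rho(\X_n^+)$. Then $x$ lies in a
ball $B_\rho(c)$ missing $\X_n^+$. Take $z\in Z_n$ within $\epsilon$ of $c$. By
\eqref{distances},
\[
\dist(z,G(s))^2\geq(\rho-\epsilon)^2-\epsilon\geq\rho(\rho-\alpha\epsilon)
\geq(\rho-\alpha\epsilon)^2.
\]
So $g<s$ on $B_{\rho-\alpha\epsilon}(z)$. As $\|x-z\|<\rho+\epsilon$, this ball
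contains a point within $(\alpha+1)\epsilon$ of $x$. Therefore
$g(x)<s+(\alpha+1)L\epsilon=t+\delta_n$, that is,
$x\notin G(t+\delta_n)$.\hfill$\Box$
\end{enumerate}

\medskip\noindent
\emph{Proof of Theorem \ref{rates}.}

Let $\rho=\nu r_0/2$, and let $\delta_n$ be given by Proposition \ref{inner}.
Almost surely for all large $n$, Theorem \ref{radius} gives $\rho<r_n<r_0$, and
hence
\[
G(t+\delta_n)\subset C_\rho(\X_n^+)\subset C_{r_n}(\X_n^+)\subset C_{r_n}(G)=G.
\]
It remains to check that both distances between $G$ and $G(t+\delta)$ are
$O(\delta)$ as $\delta\downarrow0$. Let $\delta\leq\min\{(u-t)/2,\,m^2/(4L)\}$ and
$S_\delta=G\setminus G(t+\delta)=\{t\leq g<t+\delta\}$.

For $x\in S_\delta$, let $e$ be the vector of length $2\delta/m$ in the direction
of $\nabla g(x)$. By \eqref{taylor},
\[
g(x+e)\geq t+2\delta-4L\delta^2/m^2\geq t+\delta.
\]
Thus $d_H(G,G(t+\delta))\leq2\delta/m$.

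For the measure, cover the compact set $\{t\leq g\leq(t+u)/2\}$ by finitely many
open axis-parallel cubes, on each of which one partial derivative of $g$ exceeds
$m/(2\sqrt d)$ in absolute value. Within such a cube, every line in the
corresponding direction meets $S_\delta$ in length at most $2\sqrt d\,\delta/m$.
The cubes do not depend on $\delta$, so Fubini's theorem gives
$\mu(S_\delta)=O(\delta)$.\hfill$\Box$

\section{Appendix}\label{appendix}

Bernstein's inequality is used in the following form, see Chapter 2 of Boucheron
et al.\ (2013).

\begin{proposition}
Let $\xi_1,\dots,\xi_k$ be independent centred random variables with
$|\xi_j|\leq\lambda$ and $\sum_j\mathbb E\xi_j^2\leq v$. For every $\tau>0$,
\[
\mathbb P\Big(\Big|\sum_{j=1}^k\xi_j\Big|>\tau\Big)
\leq2\exp\Big\{-\frac{\tau^2}{2v+2\lambda\tau/3}\Big\}.
\]
\end{proposition}

In the proof of Proposition \ref{labels} it is applied with
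$\lambda=2\kappa h^{-d}$, $v=n\kappa h^{-d}b_n(x)$ and $\tau=nNa_nb_n(x)$. The
denominator is at most $4v$ when $Na_n\leq1$, and the stated bound follows from
$b_n\geq1$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings,
random polytopes. \emph{Mathematika} 35, 274--291.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.

Cuevas, A., Fraiman, R. and Pateiro-L\'opez, B. (2012). On statistical properties
of sets fulfilling rolling-type conditions. \emph{Adv. Appl. Probab.} 44,
311--329.

Devroye, L. and Wise, G. L. (1980). Detection of abnormal behavior via
nonparametric estimation of the support. \emph{SIAM J. Appl. Math.} 38, 480--488.

D\"umbgen, L. and Walther, G. (1996). Rates of convergence for random
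approximations of convex sets. \emph{Adv. Appl. Probab.} 28, 384--393.

Hartigan, J. A. (1975). \emph{Clustering Algorithms}. Wiley.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour
clusters: an excess mass approach. \emph{Ann. Statist.} 23, 855--881.

Rodr\'iguez-Casal, A. (2007). Set estimation under convexity type assumptions.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43, 763--774.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2014a). A fully data-driven method
for estimating density level sets. arXiv:1411.7687.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2014b). A fully data-driven method
for estimating the shape of a point cloud. arXiv:1404.7397.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2019). Minimax Hausdorff estimation
of density level sets. arXiv:1905.02897.

Rodr\'iguez-Casal, A. and Saavedra-Nieves, P. (2022). A data-adaptive method for
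estimating density level sets under shape conditions. \emph{Ann. Statist.} 50,
doi:10.1214/21-AOS2168.

Stute, W. (1984). The oscillation behavior of empirical processes: the
multivariate case. \emph{Ann. Probab.} 12, 361--379.

Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25, 2273--2299.

Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the
smoothing of surfaces. \emph{Math. Methods Appl. Sci.} 22, 301--316.

\endgroup
\end{document}
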